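\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Counting Proof of Sub-Packetization Bounds for Optimal-Access MSR Codes with Helper-Set-Independent Multiple-Node Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhang and Hu (2025) gave five lower bounds on the sub-packetization of linear optimal-access MSR codes that repair several nodes at once, assuming that the repair matrices are constant or independent of the helper set.
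We give a short, self-contained proof of all five.
A single counting inequality replaces the linear algebra, and no generating functions are needed.
With the same assumptions placed on the accessed positions, the proof also covers nonlinear codes, and it improves the two refined bounds by a factor greater than two.
\end{abstract}

\section{Introduction}
A distributed storage system encodes a file across $n$ nodes and must rebuild the nodes that fail.
Minimum Storage Regenerating (MSR) codes do this with the least possible storage and, subject to that, the least possible traffic.
The price is that each node may have to be divided into many pieces.

\subsection{Single-Node Repair}
Let $\Sigma$ be an alphabet of finite size $q\ge2$.
An $(n,k,\ell)$ \emph{MDS array code} is a set $\cC\subseteq(\Sigma^\ell)^n$ whose projection to any $k$ of the $n$ nodes is a bijection onto $(\Sigma^\ell)^k$.
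Node $j$ stores $C_j=(C_{j,1},\dots,C_{j,\ell})$, and $\ell$ is the \emph{sub-packetization}.
We do not assume that $\cC$ is linear.

By the cut-set bound of Dimakis et al.~\cite{Dimakis}, rebuilding one node from $d$ helpers takes at least $\ell/(d-k+1)$ symbols per helper on average.
MSR codes meet this bound.
They have \emph{optimal access} if each helper reads only as many symbols as it sends.
For linear optimal-access MSR codes with $d=n-1$, Tamo et al.~\cite{Tamo} proved $\ell\ge r^{(k-1)/r}$, where $r=n-k$.
Balaji et al.~\cite{Balaji} obtained
\begin{equation}\label{eq:single}
\ell\ge(d-k+1)^{\min\left\{k-1,\ \left\lceil\frac{n-1}{d-k+1}\right\rceil\right\}}
\end{equation}
for linear optimal-access MSR codes with general $d$, provided that what a helper sends does not depend on which other helpers take part.

\subsection{Multiple-Node Repair}
In centralized repair, one repair center rebuilds $h$ failed nodes from $d$ helpers.
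Throughout, we fix $h\ge1$ and $k+1\le d\le n-h$, and write
\[
s=d-k+h,\qquad \beta=\frac{h\ell}{s}.
\]
Thus $h<s\le n-k$.
The cut-set bound for this model is $\beta$ symbols per helper~\cite{Cadambe}.

\begin{definition}
Let $\cF\subseteq[n]$ have size $h$.
An \emph{optimal-access repair scheme} for $\cF$ assigns to every set $\cR\subseteq[n]\setminus\cF$ of $d$ helpers some \emph{access sets} $A_j^{\cR}(\cF)\subseteq[\ell]$, $j\in\cR$, each of size $\beta$, such that the symbols $C_{j,x}$ with $j\in\cR$ and $x\in A_j^{\cR}(\cF)$ determine $C_u$ for all $u\in\cF$.
The scheme is \emph{helper-set independent} if $A_j^{\cR}(\cF)=A_j(\cF)$ does not depend on $\cR$.
It is \emph{constant} if this set depends on neither $\cR$ nor $j$.
\end{definition}

If $d=n-h$, there is only one helper set, so every scheme is helper-set independent.

The first lower bounds on $\ell$ for $h\ge2$ are due to Wang, Zhang and Hu~\cite{WZH}.
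In their setting the code is linear, and helper $j$ applies to $C_j$ a repair matrix with $\beta$ nonzero columns.
These columns form its access set.
So their constant repair matrices give constant schemes, and their repair matrices independent of the remaining $d-1$ helpers give helper-set-independent schemes.

\subsection{Main Results}
We treat the three settings of~\cite{WZH} together.
Let $\cC$ be an $(n,k,\ell)$ MDS array code that satisfies one of the following conditions, and define $m$ and $\kappa$ accordingly.
\begin{itemize}
\item[(a)] Every $h$-subset of the $k$ systematic nodes $1,\dots,k$ has a constant optimal-access repair scheme. Put $(m,\kappa)=(k,k)$.
\item[(b)] Every $h$-subset of $[n]$ has a constant optimal-access repair scheme. Put $(m,\kappa)=(n,k)$.
\item[(c)] Every $h$-subset of $[n]$ has a helper-set-independent optimal-access repair scheme. Put $(m,\kappa)=(n-1,k-1)$.
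\end{itemize}

\begin{theorem}\label{thm:disjoint}
In each of the cases (a), (b) and (c),
\[
\ell\ge\left(\frac sh\right)^{\min\left\{\left\lfloor\frac{\kappa}{h}\right\rfloor,\ \left\lceil\frac ms\right\rceil\right\}}.
\]
\end{theorem}

\begin{remark}
Case (b) is exactly \cite[Theorem 2]{WZH}.
Cases (a) and (c) imply \cite[Theorems 1 and 3]{WZH}, because the exponent $\lceil\lfloor m/h\rfloor h/s\rceil$ used there is at most both $\lfloor m/h\rfloor$ and $\lceil m/s\rceil$.
For $h=1$, case (c) gives \eqref{eq:single} without assuming linearity.
\end{remark}

For an integer $0\le c\le h/2$, let $\alpha=\alpha(c)$ be the positive solution of
\begin{equation}\label{eq:alpha}
c\alpha^2+(h-c)\alpha=s.
\end{equation}
We have $\alpha>1$ since $s>h$, and $\alpha(0)=s/h$.

\begin{theorem}\label{thm:overlap}
In each of the cases (a), (b) and (c), and for every integer $1\le c\le h/2$,
\[
\ell\ge\alpha^{\min\left\{\left\lfloor\frac{\kappa-c}{h-c}\right\rfloor,\ \left\lceil\left\lfloor\frac{m-c}{h-c}\right\rfloor\frac hs\right\rceil\right\}}.
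\]
\end{theorem}

\begin{remark}
Put $\Delta=\left(\frac{h-c}{s}\right)^2+\frac{4c}{s}$.
Then $\alpha=(c-h+s\sqrt\Delta)/(2c)$, as in~\cite{WZH}.
Since $\lfloor\frac{y-c}{h-c}\rfloor=\lfloor\frac{y-h}{h-c}\rfloor+1$ for all $y$, the bounds of \cite[Theorems 4 and 5]{WZH} are those of cases (b) and (c) multiplied by $\sqrt\Delta/4$.
This factor is less than $1/2$, because $\Delta<3$.
Hence Theorem~\ref{thm:overlap} implies both.
\end{remark}

Our overall plan is that of Tamo et al.~\cite{Tamo} and Balaji et al.~\cite{Balaji}: intersections of access sets shrink geometrically, yet some position lies in many access sets.
The use of overlapping failure sets, and the recurrence \eqref{eq:rec} below, come from~\cite{WZH}.
There the intersections are estimated through block generator matrices and ranks, with four separate inductions and a generating function.
Here we only compare the sizes of two sets of stored symbols, one of which determines the other, and one induction serves all cases.
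To select the failure sets we adapt two known arguments from extremal combinatorics, which are credited and proved where they are used.

\subsection{Outline of This Paper}
Section~\ref{sec:counting} bounds the intersections of access sets.
Theorem~\ref{thm:disjoint} is proved in Section~\ref{sec:disjoint} and Theorem~\ref{thm:overlap} in Section~\ref{sec:overlap}.
Section~\ref{sec:conclusion} concludes.

\section{A Counting Setting for Centralized Repair}\label{sec:counting}
A \emph{cell} is a pair $(j,x)\in[n]\times[\ell]$; it holds the symbol $C_{j,x}$.
A set $Y$ of cells is \emph{free} if all $q^{|Y|}$ patterns on $Y$ occur in codewords.
Subsets of free sets are free, and any set of cells lying in $k$ nodes is free.
We say that $Y$ \emph{determines} $Z$ if codewords that agree on $Y$ agree on $Z$.
We use the following observation.
\begin{itemize}
\item[$(*)$] \emph{If $Y$ determines a free set $Z$, then $|Z|\le|Y|$. If moreover $|Z|=|Y|$, then $Y$ is free and $Z$ determines $Y$.}
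\end{itemize}
Indeed, at most $q^{|Y|}$ patterns occur on $Y$, and they are mapped onto the $q^{|Z|}$ patterns on $Z$.
When $|Z|=|Y|$, this map must be a bijection.

For a helper-set-independent scheme, we extend the notation by setting $A_j(\cF)=[\ell]$ for $j\in\cF$.
For a family $\cE$ of failure sets, write
\[
A_j(\cE)=\bigcap_{\cF\in\cE}A_j(\cF),\qquad a_j(\cE)=|A_j(\cE)|.
\]
An empty intersection is understood to be $[\ell]$.

\begin{lemma}\label{lem:count}
Let $\cU$ be a set of $k$ nodes, and let $\cE$ be a family of $h$-subsets of $\cU$, each with a helper-set-independent optimal-access repair scheme. Then
\begin{enumerate}
\item $a_p(\cE)\le a_v(\cE)$ for all nodes $p\notin\cU$ and $v\in\cU$;
\item $\sum_{p\in\cP}a_p(\cE)\le\sum_{u\in\cF}a_u(\cE)$ for every $\cF\in\cE$ and every set $\cP$ of $s$ nodes outside $\cU$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\cJ\subseteq[n]$, let $Y_{\cJ}(\cF)=\{(j,x):j\in\cJ,\ x\in A_j(\cF)\}$, and define $Y_{\cJ}(\cE)$ in the same way.

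Take $\cF$ and $\cP$ as in 2).
Then $\cR=(\cU\setminus\cF)\cup\cP$ is a set of $d$ helpers for $\cF$, so $Y_{\cR}(\cF)$ determines the free set $Y_{\cU}(\cF)$.
The two sets have the same size $d\beta=(k-h)\beta+h\ell$.
By $(*)$, the set $Y_{\cR}(\cF)$ is free and is determined by $Y_{\cU}(\cF)$.
Every node outside $\cU$ lies in some such $\cP$.
Hence $Y_{\cU}(\cF)$ determines $Y_{[n]}(\cF)$ for each $\cF\in\cE$.

Now view the codeword as a function of its $k\ell$ symbols in $\cU$, which can be chosen arbitrarily.
A cell of $\cU$ outside $Y_{\cU}(\cE)$ lies outside $Y_{\cU}(\cF)$ for some $\cF\in\cE$.
Changing its symbol therefore changes nothing on $Y_{[n]}(\cF)$, which contains $Y_{[n]}(\cE)$.
By changing such symbols one at a time, we see that $Y_{\cU}(\cE)$ determines $Y_{[n]}(\cE)$.
So $(*)$ gives
\begin{equation}\label{eq:key}
\sum_{j\in\cJ}a_j(\cE)\le\sum_{j\in\cU}a_j(\cE)\qquad\text{whenever $Y_{\cJ}(\cE)$ is free.}
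\end{equation}
This applies to $\cJ=(\cU\setminus\{v\})\cup\{p\}$, which has $k$ nodes, and to $\cJ=\cR$, since $Y_{\cR}(\cE)\subseteq Y_{\cR}(\cF)$.
Cancelling common terms gives 1) and 2), respectively.
\end{proof}

From now on, assume (a), (b) or (c).
For an $h$-subset $\cF$ of $[m]$, let $A(\cF)$ be the common access set of its helpers in cases (a) and (b), and let $A(\cF)=A_n(\cF)$ in case (c).
In every case $|A(\cF)|=h\ell/s$.

Let $0\le c\le h/2$ and $b=h-c$.
A \emph{$c$-path with $t$ edges} is a sequence of distinct nodes $v_1,\dots,v_{c+tb}$.
Its \emph{edges} are the $h$-sets
\[
\cF_i=\{v_{(i-1)b+1},\dots,v_{(i-1)b+h}\},\qquad 1\le i\le t.
\]
Consecutive edges share $c$ nodes.
All other pairs of edges are disjoint, because $c\le b$.

\begin{lemma}\label{lem:decay}
Let $\cF_1,\dots,\cF_t$ be the edges of a $c$-path in $[m]$ with at most $\kappa$ nodes. Then
\[
|A(\cF_1)\cap\dots\cap A(\cF_t)|\le\alpha^{-t}\ell.
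\]
\end{lemma}
\begin{proof}
For $-1\le i\le t$, let $\cE_i=\{\cF_1,\dots,\cF_i\}$ and $X_i=\cF_1\cup\dots\cup\cF_i$, both empty if $i\le0$.
Let $L_i=|\bigcap_{\cF\in\cE_i}A(\cF)|$.
We first note that
\begin{equation}\label{eq:equal}
a_j(\cE_i)=L_i\qquad\text{for every node } j\notin X_i.
\end{equation}
In cases (a) and (b) this holds by definition.
In case (c) we have $|X_i|\le k-1$.
So, given distinct nodes $p,v\notin X_i$, some set $\cU$ of $k$ nodes contains $X_i\cup\{v\}$ and avoids $p$.
By 1) of Lemma~\ref{lem:count}, $a_p(\cE_i)\le a_v(\cE_i)$, and equality follows by symmetry.
As $n\notin X_i$, this proves \eqref{eq:equal}.

For $1\le i\le t$, apply 2) of Lemma~\ref{lem:count} to $\cE_i$ and $\cF_i$, with any set $\cU\supseteq X_i$ of $k$ nodes and any set $\cP$ of $s$ nodes outside it.
The last $b$ nodes of $\cF_i$ lie outside $X_{i-1}$, and the other $c$ lie outside $X_{i-2}$.
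Since $a_u(\cE_i)\le a_u(\cE_{i-1})\le a_u(\cE_{i-2})$, equation \eqref{eq:equal} yields
\begin{equation}\label{eq:rec}
sL_i\le\sum_{u\in\cF_i}a_u(\cE_i)\le bL_{i-1}+cL_{i-2}.
\end{equation}
The bound $L_i\le\alpha^{-i}\ell$ holds for $i=-1,0$, as $L_{-1}=L_0=\ell$.
If it holds for $i-2$ and $i-1$, then \eqref{eq:rec} and \eqref{eq:alpha} give $sL_i\le(b\alpha+c\alpha^2)\alpha^{-i}\ell=s\alpha^{-i}\ell$.
\end{proof}

Thus $\ell\ge\alpha^t$ as soon as one position $x\in[\ell]$ lies in $A(\cF_i)$ for all $t$ edges of a $c$-path in $[m]$ with at most $\kappa$ nodes.
It remains to find such a path, and for this we use only the sizes of the sets $A(\cF)$.

\section{Lower Bounds from Disjoint Failure Sets}\label{sec:disjoint}
The edges of a $0$-path are just pairwise disjoint $h$-sets.
Averaging over $\lfloor m/h\rfloor$ fixed disjoint sets, as in~\cite{WZH}, produces $\lceil\lfloor m/h\rfloor h/s\rceil$ of them with a common position.
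This can fall short of the exponent $\lceil m/s\rceil$ stated in \cite[Theorem 2]{WZH}.
We average over the arcs of a circle instead.
This is Katona's method~\cite{Katona}; see Frankl~\cite{Frankl} for its use in finding pairwise disjoint sets.

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
Let $t=\min\{\lfloor\kappa/h\rfloor,\lceil m/s\rceil\}$.
We may assume $t\ge1$, so that $h\le th\le\kappa\le m$.
Place the nodes $1,\dots,m$ on a circle, and let $I_j$ be the arc of $h$ consecutive nodes starting at $j$.
By averaging, some $x\in[\ell]$ lies in $A(I_j)$ for at least $mh/s>(t-1)h$ nodes $j$.
Call these nodes marked.

We can therefore choose $th$ nodes of $[m]$ of which fewer than $h$ are unmarked.
Color the chosen nodes $1,\dots,h,1,\dots,h,\dots$ in circular order.
For some color, all $t$ nodes of that color are marked.
At least $h-1$ nodes lie between each of them and the next, so their arcs $I_j$ are pairwise disjoint.
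These arcs form a $0$-path with $th\le\kappa$ nodes, and $x$ lies in all the corresponding sets $A(I_j)$.
Lemma~\ref{lem:decay} gives $1\le(h/s)^t\ell$.
\end{proof}

\section{Improving Bounds Using Overlapping Failure Sets}\label{sec:overlap}
For $c\ge1$, the argument in~\cite{WZH} averages over the edges of one fixed $c$-path.
The edges that share a position need not be consecutive, so $\lfloor(\kappa-c)/b\rfloor$ of them may cover more than $k$ nodes.
The details of the nonconsecutive case are omitted in \cite[Lemmas 5 and 6]{WZH}.
We avoid that case by averaging over all $h$-sets first and choosing the path afterwards.

The proof of the next lemma is the argument for tight paths in Mubayi and Verstra\"ete \cite[Section 3]{MV}, with blocks in place of single vertices.
They credit that argument to GPT-6 Astra and relate it to earlier methods of Perles and of F\"uredi et al.~\cite{FJKMV}.

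\begin{lemma}\label{lem:path}
Let $1\le c\le h/2$, $b=h-c$, $m\ge h$ and $N=\lfloor(m-c)/b\rfloor$.
Suppose that a family $\cH$ contains at least a fraction $\rho$ of the $h$-subsets of $[m]$.
Then for every integer $1\le t\le\lceil\rho N\rceil$ there is a $c$-path in $[m]$ with $t$ edges, all in $\cH$.
\end{lemma}
\begin{proof}
In this proof, a path means a $c$-path with all edges in $\cH$.
An \emph{arrangement} $\pi=(Q,B_1,\dots,B_N)$ is a sequence of $c+Nb$ distinct nodes of $[m]$, cut into a block $Q$ of length $c$ and $N$ blocks of length $b$.
Let $M$ be the number of arrangements.
For $i\in[N]$, call the pair $(\pi,i)$ \emph{$t$-good} if $Q\cup B_i\in\cH$ and some path with $t$ edges lies in $Q\cup B_1\cup\dots\cup B_i$ and ends with $Q$.
Let $G_t$ be the number of $t$-good pairs.

Whenever $Q\cup B_i\in\cH$, the path $B_iQ$ shows that $(\pi,i)$ is $1$-good.
For fixed $i$, every $h$-subset of $[m]$ occurs equally often as $Q\cup B_i$.
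Hence $G_1\ge\rho NM$.

For each $\pi$, discard its $t$-good pair with the smallest index, if it has one.
Let $(\pi,i)$ be a remaining $t$-good pair.
The pair discarded for $\pi$ supplies a path with $t$ edges that lies in $Q\cup B_1\cup\dots\cup B_{i-1}$ and ends with $Q$.
Appending $B_i$ adds the edge $Q\cup B_i\in\cH$.
The longer path ends with $Q'$, the last $c$ nodes of $B_i$.
Exchange $Q$ and $Q'$ in $\pi$ to obtain $\pi'$.
The exchange preserves the sets $Q\cup B_i$ and $Q\cup B_1\cup\dots\cup B_i$, so $(\pi',i)$ is $(t+1)$-good.
The map $(\pi,i)\mapsto(\pi',i)$ is injective, because repeating the exchange recovers $\pi$.
Thus $G_{t+1}\ge G_t-M$.
It follows that $G_t\ge(\rho N-t+1)M$, which is positive for $t\le\lceil\rho N\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $t$ be the exponent in the theorem.
We may assume $t\ge1$, so that $h\le c+tb\le\kappa\le m$.
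By averaging, some $x\in[\ell]$ lies in $A(\cF)$ for at least a fraction $h/s$ of the $h$-subsets $\cF$ of $[m]$.
By Lemma~\ref{lem:path}, these subsets include all the edges of a $c$-path with $t$ edges.
This path has $c+tb\le\kappa$ nodes, so Lemma~\ref{lem:decay} gives $1\le\alpha^{-t}\ell$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For constant and helper-set-independent optimal-access repair, we have derived the five bounds of~\cite{WZH} from the counting inequality \eqref{eq:key}, which holds for linear and nonlinear codes alike.
The proof does not cover schemes whose access sets vary with the helper set, which can occur only when $d<n-h$.
We make no claim that the bounds are tight for $h\ge2$.

\begin{thebibliography}{9}
\bibitem{Dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

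\bibitem{Tamo}
I.~Tamo, Z.~Wang, and J.~Bruck, ``Access versus bandwidth in codes for storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, pp.~2028--2037, 2014.

\bibitem{Balaji}
S.~B. Balaji, M.~Vajha, and P.~V. Kumar, ``Lower bounds on the sub-packetization level of MSR codes and characterizing optimal-access MSR codes achieving the bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~10, pp.~6452--6471, 2022.

\bibitem{Cadambe}
V.~R. Cadambe, S.~A. Jafar, H.~Maleki, K.~Ramchandran, and C.~Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2974--2987, 2013.

\bibitem{WZH}
L.~Wang, Z.~Zhang, and S.~Hu, ``Lower bounds on the sub-packetization of optimal-access MSR codes for multiple-node repair,'' arXiv:2501.12984, 2025; also in \emph{Proc. IEEE ISIT}, 2025. All references are to the arXiv version.

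\bibitem{Katona}
G.~O.~H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory Ser. B}, vol.~13, pp.~183--184, 1972.

\bibitem{Frankl}
P.~Frankl, ``Old and new applications of Katona's circle,'' \emph{European J. Combin.}, vol.~95, 2021.

\bibitem{MV}
D.~Mubayi and J.~Verstra\"ete, ``Kalai's conjecture for tight trees,'' arXiv:2609.08012, 2026.

\bibitem{FJKMV}
Z.~F\"uredi, T.~Jiang, A.~Kostochka, D.~Mubayi, and J.~Verstra\"ete, ``Tight paths in convex geometric hypergraphs,'' \emph{Adv. Combin.}, Paper No.~1, 2020.
\end{thebibliography}
\end{document}
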